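# An Ohm's Law for Multi-Tier Secure Aggregation with Unreliable Links and Large Fan-In

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-server secure aggregation splits every gradient among $H$ operators that do not communicate. We study the case where each operator runs $L$ tiers of servers along a tree, all using the same layered network. On every connection, up to $s\ge1$ operators may be cut off without the sender's knowledge, and any $T_h$ operators must learn nothing. We consider zero-error schemes whose block length stays fixed as the fan-in of the tree grows.

Let $\Gamma$ be the effective conductance of one operator's network, with link capacities acting as one-way conductances. For $H>T_h+(L+1)s$ and $N=H-T_h-(L+1)s+L$, we prove that the linear capacity lies between $(N-L)\Gamma$ and $N\Gamma$. It equals $N\Gamma$ when all voltage drops are multiples of $1/N$. The same statements hold for arbitrary nonlinear schemes when the voltage is constant on each layer. In particular, with one server per operator at each site, equal link capacities and $H\to\infty$, tolerating a single outage per connection divides the capacity by $L+1$.

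**Index Terms:** Coded computing, federated learning, straggling links, secure aggregation, effective conductance.

## I. Introduction

Federated learning repeatedly computes a sum of private gradients. Sharing each gradient among independently operated servers protects it from any small group of them, but unreliable links complicate the addition. Different servers hear from different clients, so their local sums are no longer shares of one common value.

Liang, Li, Ding and Wu [1] formulated this problem for one tier of servers. Their scheme, Lagrange Coding with Mask (LCM), trades uplink load against downlink load, and their converse bounds each load separately. Two-hop schemes without privacy appear in [2]–[4]. Lu et al. [5] found the optimal rates when the intermediate nodes can exchange messages. Recent work treats dropouts in two-hop hierarchies [6] and summation over reliable networks [7]. These works do not say how the loads constrain one another in a deep hierarchy with unreliable links.

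A large deployment needs such a hierarchy, with edge, regional and central servers for each operator. Without failures, the minimum cut determines the throughput and depth costs nothing. We show that with failures the costs of successive hops add, as resistances do.

Our results concern zero-error schemes that work for every fan-in at a fixed block length.

- We give a linear scheme of rate $(H-T_h-(L+1)s)\Gamma$ for any layered network of conductance $\Gamma$. It meets both privacy requirements of [1].
- For $s\ge1$, we prove that no linear scheme exceeds this rate by more than $L\Gamma$. The bound is attained when the voltage drops meet an integrality condition.
- For networks whose voltage is constant on each layer, we prove the same bound for all schemes, linear or not.

The scheme combines pairwise masks [8], packed Lagrange sharing [9], [10], and polynomials that vanish at unavailable servers, as in [11]. Its degree count resembles that of MatDot codes [12]. The linear converse uses Harder–Narasimhan filtrations [13] and a case of Reshetnyak's quadruple inequality [14]. The general converse uses the entropic form of hypercontractivity [15], [16]. We prove the facts we need about these tools.

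## II. Problem Setup

### A. Federated Learning with Multiple Operators

The $E=F^L$ clients are the leaves of a complete tree of height $L\ge1$ and fan-in $F\ge2$. Its internal vertices are called *sites*. Client $i$ holds a gradient $g_i\in G=\mathbb F^p$, where $\mathbb F$ is a fixed finite field. The gradients are independent and uniform, and every client wants $g_D=\sum_i g_i$. Logarithms have base $|\mathbb F|$, and $x_+=\max(x,0)$.

The *template* is a directed graph with layers $V_0,\dots,V_{L+1}$. The first and last layers are single nodes, joined by at least one path. The links from $V_{l-1}$ to $V_l$ form *hop $l$*, denoted $\mathcal E_l$. Link $e$ has tail $e^-$, head $e^+$ and capacity $c_e>0$.

Each of the $H$ operators owns:

- a copy of the servers $V_l$ at every site of height $l$;
- a copy of $\mathcal E_l$ along every tree edge entering such a site;
- a copy of $\mathcal E_{L+1}$ from the root to every client.

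No link joins different operators. The template is a *chain* if it is a single path. The chain with $L=1$ has the topology of [1].

### B. Network Model

A *connection* is a tree edge or a root-to-client download. On each connection, at most $s$ operators lose all their links. The collection of these outage sets is the *pattern*.

A scheme has a duration $t$, and each copy of link $e$ carries $\lfloor tc_e\rfloor$ field symbols. The clients hold keys with an arbitrary joint distribution, and private noise. These variables are finite. The key collection, the gradients and the individual noises are mutually independent.

A client's upload depends only on its gradient, key and noise. A server's messages depend on what it receives and on the pattern below its site, including the incoming edges. Root servers and decoders may know the whole pattern, and a decoder may use its own client's data. Every client must recover $g_D$ without error under every pattern.

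A scheme is *linear* if the noises are uniform vectors, the keys are linear images of a uniform vector, and all encoders are $\mathbb F$-linear for each pattern.

### C. Privacy Leakage

All parties follow the protocol.

**Definition 1.** A scheme is *$(T_h,T_c)$-private*, where $T_c\le E-2$, if two conditions hold.

First, for every set $\mathcal T$ of at most $T_h$ operators,
$$I(g_1,\dots,g_E;\ \text{uploads to }\mathcal T\mid\text{keys})=0.\tag{1}$$

Second, for every set $\mathcal U$ of at most $T_c$ clients and every pattern,
$$I\big((g_i)_{i\notin\mathcal U};\ \mathtt{VIEW}_{\mathcal U}\mid g_D,(g_i)_{i\in\mathcal U}\big)=0.\tag{2}$$
Here $\mathtt{VIEW}_{\mathcal U}$ consists of the keys and noise of $\mathcal U$ and all messages in the network.

**Remark 1.** This is the two-sided threat model of [1], with operator privacy required even given the keys. LCM meets this requirement.

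### D. Problem Formulation

**Definition 2.** The rate $p/t$ is *achievable* if, for these $p$ and $t$, a correct $(T_h,T_c)$-private scheme exists for all sufficiently large $F$. The *capacity* $R^*$ is the supremum of the achievable rates. Restricting to linear schemes gives $R^*_{\rm lin}$.

**Definition 3.** The *conductance* of the template is
$$\Gamma=\min_\psi\sum_e c_e\delta_e^2,\qquad \delta_e=\big(\psi(e^-)-\psi(e^+)\big)_+.\tag{3}$$
The minimum is over real *voltages* $\psi$ on the nodes, equal to $1$ on $V_0$ and $0$ on $V_{L+1}$.

This is Dirichlet's formula for effective conductance [17], with links that conduct only forward. By truncation, some minimizer takes values in $[0,1]$.

Restricting (3) to voltages that are constant on each layer gives the Nash-Williams bound
$$\Gamma\le\bar\Gamma=\Big(\sum_{l=1}^{L+1}\frac1{c_l}\Big)^{-1},\qquad c_l=\sum_{e\in\mathcal E_l}c_e.$$
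The template is *balanced* if $\Gamma=\bar\Gamma$. This holds whenever the servers in each layer have equal incoming capacities and equal outgoing capacities, and hence for every chain.

## III. Main Results

**Lemma 1.** A positive rate requires $H>T_h+(L+1)s$.

*Proof.* See Appendix C. ∎

**Theorem 1.** Let $s\ge1$ and $H>T_h+(L+1)s$, and put
$$N=H-T_h-(L+1)s+L.$$
For every template, the capacities of Definition 2 satisfy
$$(N-L)\,\Gamma\ \le\ R^*_{\rm lin}\ \le\ N\,\Gamma,\tag{4}$$
$$R^*_{\rm lin}\ \le\ R^*\ \le\ N\,\bar\Gamma.\tag{5}$$
If a minimizer of (3) has $N\delta_e\in\mathbb Z$ for every $e$, then $R^*_{\rm lin}=N\Gamma$.

*Proof.* Section IV gives the scheme, and Appendix B proves its privacy. The upper bounds are proved in Appendix A. ∎

**Corollary 1.** Under the assumptions of Theorem 1:

1. For a balanced template, $(N-L)\Gamma\le R^*\le N\Gamma$.
2. Suppose each link on hop $l$ of a chain carries a fraction $1/k_l$ of a gradient, where the $k_l$ are positive integers. These loads are achievable, by any scheme, if and only if
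$$k_1+\dots+k_{L+1}\le N.\tag{6}$$

*Proof.* The first claim combines (4) and (5). For the second, take $c_l=1/k_l$ and rate $1$. Necessity is (5), and sufficiency is shown in Section IV-A. ∎

**Remark 2.** On a chain with unit capacities and $s=0$, packed sharing followed by addition attains the cut-set value $H-T_h$. With $s=1$, the capacity is at most $(H-T_h-1)/(L+1)$. More generally, for fixed $L,T_h$ and $s\ge1$, we have $R^*_{\rm lin}/H\to\Gamma$ as $H\to\infty$.

**Remark 3.** For $L=1$, the scheme has total loads $C_{\rm up}=H/k_1$ and $C_{\rm down}=(H-s)/k_2$ when a client downloads from $H-s$ servers. At the smallest uplink load of LCM, this gives $C_{\rm down}=H-s$. The corresponding bound in [1] grows linearly with $E$.

**Remark 4.** The converses fix $p$ and $t$ before letting $F$ grow. This order of limits is unnecessary for a linear scheme whose encoders, with keys set to zero, are the same at all vertices of equal height. For such a scheme, $p/t\le N\Gamma$ holds as soon as $F>N$.

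## IV. Secure Aggregation Scheme

### A. Lagrange Coding with Reweighting

We begin with a chain and positive integers $k_l$ satisfying (6). Let $\mathbb K$ be an extension of $\mathbb F$ containing distinct elements $\alpha_1,\dots,\alpha_H,\beta_1,\dots,\beta_N$.

A block of a gradient is an array over $\mathbb K$, indexed by $a\in[k_1]\times\dots\times[k_{L+1}]$. Write $|a|=\sum_l a_l$. An *$l$-line* is a set of $k_l$ indices that differ only in coordinate $l$. Along any line, the points $\beta_{|a|}$ are distinct. Put
$$D_1=k_1+T_h,\qquad D_{l+1}=D_l+k_{l+1}-1+s.$$

An *$l$-representation* of an array $y$ assigns to each $l$-line $\ell$ a polynomial $u_\ell$ with
$$\deg u_\ell<D_l,\qquad u_\ell(\beta_{|a|})=y_a\quad(a\in\ell).$$
On hop $l$, operator $j$ carries the values $u_\ell(\alpha_j)$. Their number is $1/k_l$ times the size of the array.

**Encoding at the clients.** Each pair $i<i'$ shares an independent uniform key $r_{ii'}\in G$. Client $i$ forms
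$$y_i=g_i+\sum_{i'>i}r_{ii'}-\sum_{i'<i}r_{i'i}.$$
For each block of $y_i$, it chooses a uniformly random $1$-representation and sends the evaluations.

**Aggregation.** Consider a site of height $l$. Its child $v$ sends evaluations of an $l$-representation $(u^v_\ell)$, and this connection has outage set $\mathcal O_v$. For an $(l+1)$-line $\ell'$ and $a\in\ell'$, let $\ell(a)$ be the $l$-line through $a$. Define
$$m^v_a(x)=\prod_{a'\in\ell'\setminus\{a\}}\frac{x-\beta_{|a'|}}{\beta_{|a|}-\beta_{|a'|}}\ \prod_{j\in\mathcal O_v}\frac{x-\alpha_j}{\beta_{|a|}-\alpha_j},$$
$$u_{\ell'}(x)=\sum_v\sum_{a\in\ell'}m^v_a(x)\,u^v_{\ell(a)}(x).$$

Operator $j$ can compute $u_{\ell'}(\alpha_j)$, because each value it missed has coefficient zero. The degree of $u_{\ell'}$ is less than $D_{l+1}$. Its value at $\beta_{|a|}$ is the sum of the children's entries at $a$. These polynomials therefore form an $(l+1)$-representation of the sum of the children's arrays.

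**Decoding.** By (6),
$$D_{L+1}=T_h+\sum_l k_l-L+Ls\le H-s.$$
Every client can thus interpolate the root's polynomials and read off $\sum_i y_i=g_D$.

**Example 1.** Take a chain with unit capacities, $L=2$, $H=9$, $s=1$ and $T_h=2$. Then $N=6$, and we choose $k_1=k_2=k_3=2$. A block has eight symbols, and each link carries four. The degrees on the three hops are at most $3$, $5$ and $7$, so eight operators suffice for decoding. The rate is $2$, which is the capacity by (5). A cut-set argument gives only the bound $H-T_h-3s=4$.

### B. General Templates

Let $\psi$ minimize (3). Differentiating at each internal node shows that $\iota_e=c_e\delta_e$ is a flow from $V_0$ to $V_{L+1}$. Decompose it into paths $P$ with values $\iota_P>0$. On each such path the drops are positive and sum to $1$. Hence
$$\sum_P\iota_P=\sum_e\iota_e\delta_e=\Gamma.$$

Put $M=N-L$ and $k_e=\lceil M\delta_e\rceil$. Along each path, $\sum_e k_e$ is an integer smaller than $M+L+1$, so (6) holds.

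Assign $tM\iota_P$ gradient symbols to $P$, rounded down to whole blocks, and run the chain scheme along $P$. A link $e$ that is used carries at most
$$\sum_{P\ni e}\frac{tM\iota_P}{k_e}\le\frac{t\iota_e}{\delta_e}=tc_e$$
symbols. The rate tends to $M\Gamma$ as $t\to\infty$, and no parameter depends on $F$. If every $N\delta_e$ is an integer, the same argument works with $M=N$.

## V. Conclusion

With at least one outage per connection, large fan-in and many operators, the linear capacity per operator approaches the conductance of the operator's network. For balanced networks, nonlinear coding does no better in this limit.

Three questions remain open: whether nonlinear schemes can exceed $N\Gamma$ on unbalanced networks, how to close the gap $L\Gamma$ for general voltage drops, and what site-dependent encoders can achieve when the block length grows at fixed fan-in.

## References

[1] K. Liang, S. Li, M. Ding and Y. Wu, "Multi-server secure aggregation with unreliable communication links," arXiv:2304.07573, 2023.

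[2] S. Prakash, A. Reisizadeh, R. Pedarsani and A. S. Avestimehr, "Hierarchical coded gradient aggregation for learning at the edge," *IEEE ISIT*, 2020.

[3] B. Sasidharan and A. Thomas, "Coded gradient aggregation: A tradeoff between communication costs at edge nodes and at helper nodes," *IEEE J. Sel. Areas Commun.*, 2022.

[4] M. N. Krishnan, A. Thomas and B. Sasidharan, "Hierarchical coded gradient aggregation based on layered MDS codes," arXiv:2311.14116, 2023.

[5] Q. Lu, J. Cheng, W. Kang and N. Liu, "Capacity of hierarchical secure coded gradient aggregation with straggling communication links," arXiv:2412.11496, 2024.

[6] Z. Li, Y. Zhao, X. Zhang and G. Caire, "On the fundamental limits of hierarchical secure aggregation with dropout and collusion resilience," arXiv:2603.19705, 2026.

[7] Y. Zhou and H. Sun, "On the computation rate of All-Reduce," arXiv:2602.22482, 2026.

[8] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," *ACM CCS*, 2017.

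[9] M. Franklin and M. Yung, "Communication complexity of secure computation," *ACM STOC*, 1992.

[10] Q. Yu et al., "Lagrange coded computing: Optimal design for resiliency, security, and privacy," *AISTATS*, 2019.

[11] Z. Jia and S. A. Jafar, "X-secure T-private federated submodel learning with elastic dropout resilience," *IEEE Trans. Inf. Theory*, 2022.

[12] S. Dutta et al., "On the optimal recovery threshold of coded matrix multiplication," *IEEE Trans. Inf. Theory*, 2020.

[13] G. Faltings and G. Wüstholz, "Diophantine approximations on projective spaces," *Invent. Math.*, 1994.

[14] K.-T. Sturm, "Probability measures on metric spaces of nonpositive curvature," *Contemp. Math.*, vol. 338, 2003.

[15] E. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, 2009.

[16] C. Nair, "Equivalent formulations of hypercontractivity using information measures," *Int. Zurich Seminar on Communications*, 2014.

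[17] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

## Appendix

### A. Converse Proof

We repeatedly use the fact that two chains of subspaces of a finite-dimensional space have a common adapted basis.

#### 1) Reduction to single outages

Fix a scheme, and fix one client as the *receiver*. Choose disjoint sets of operators: $\mathcal T$ of size $T_h$, $\mathcal D_1,\dots,\mathcal D_L$ of size $s-1$, and $\mathcal D_{L+1}$ of size $s$. Call the remaining $N$ operators *active* and number them $1,\dots,N$.

We use only patterns in which each connection of hop $l\le L$ loses $\mathcal D_l$ and at most one active operator. The receiver's download loses $\mathcal D_{L+1}$.

Fix the keys. By (1), a client's upload to $\mathcal T$ has the same distribution for every value of its gradient. Fix one possible value of that upload, and for each gradient choose noise that produces it. In a linear scheme, take the keys and this upload to be zero, and choose the noise linearly in the gradient.

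Set all gradients to zero in the branch of the root that contains the receiver. For a given pattern, the receiver's own data and everything it hears from inactive operators are now constant.

Consider the root or a vertex outside that branch, and fix the pattern below it. Let a nonempty set of the remaining gradients in its subtree vary freely, with the others zero. Let $C$ be the set of tuples $x=(x_1,\dots,x_N)$ that the vertex can send, where $x_j$ collects the symbols of operator $j$.

The tuple $x$ determines the sum of these gradients. Indeed, once the rest of the pattern and all other gradients are fixed, the receiver's output is a function of $x$. Write $g(x)$ for this sum. The map $g:C\to G$ is onto, and we call $(C,g)$ the *code* of the vertex. In a linear scheme, $C$ is a subspace and $g$ is linear.

Both converses fix the pattern from the leaves upward. The number of possible codes does not depend on $F$. For large $F$, a site therefore has any prescribed number of usable children with the same code. These children do not know the outages on their outgoing edges, so we may choose those outages afterwards. We may also make each of them send any word of its code. The other children are held constant.

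#### 2) Linear schemes

Let $X=\bigoplus_jX_j$ be the message space of a hop. A subspace is *split* if it is a direct sum of subspaces of the $X_j$. A linear map is *split* if it acts separately on each operator's summand.

A *filtration* $\mathsf A$ is given by a basis of each $X_j$ and a nonnegative weight on every basis vector. Its member $\mathsf A_\nu$ is the span of the vectors of weight at least $\nu$. Every nonincreasing, eventually zero family of split subspaces has this form, except at finitely many $\nu$. For a subspace $D\subseteq X$, define
$$w_D(\mathsf A)=\int_0^\infty\dim(D\cap\mathsf A_\nu)\,d\nu,\qquad \langle\mathsf P,\mathsf A\rangle=\int_0^\infty w_{\mathsf P_u}(\mathsf A)\,du.$$

In a common basis, $\langle\cdot,\cdot\rangle$ is the inner product of the weight vectors. Their Euclidean distance $d(\cdot,\cdot)$ is therefore independent of that basis. A *segment* between two filtrations interpolates their weights in a common basis.

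In a fixed basis, the greedy algorithm shows that $w_D$ is the minimum total weight of an information set of $D$. Hence $w_D$ and $\langle\mathsf P,\cdot\rangle$ are concave along segments.

For a split subspace $Z$, put
$$\Phi_\nu(Z)=\dim(D\cap Z)+\int_0^\infty\dim(\mathsf P_u\cap Z)\,du-\nu\dim Z.$$
Let $\mathrm{HN}(D,\mathsf P)_\nu$ be a maximizer of largest dimension.

**Lemma 2.** Suppose $A:X\to X'$ is split, $AD\subseteq D'$, and $A\mathsf P_u\subseteq\mathsf P'_u$ for all $u$. Then, for $\nu'\le\nu$,
$$A\,\mathrm{HN}(D,\mathsf P)_\nu\subseteq\mathrm{HN}(D',\mathsf P')_{\nu'}.$$

*Proof.* Call the two maximizers $Z$ and $Z'$. The subspaces $Z_0=Z\cap A^{-1}Z'$ and $Z_1=Z'+AZ$ are split, and $A$ induces an isomorphism $Z/Z_0\to Z_1/Z'$. It embeds $(D\cap Z)/(D\cap Z_0)$ into $(D'\cap Z_1)/(D'\cap Z')$, and likewise for each $\mathsf P_u$. Therefore
$$\Phi'_{\nu'}(Z_1)-\Phi'_{\nu'}(Z')\ge\Phi_\nu(Z)-\Phi_\nu(Z_0)\ge0.$$
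The choice of $Z'$ forces $Z_1=Z'$. ∎

Taking $A$ to be the identity shows that $\mathrm{HN}(D,\mathsf P)$ is a well-defined filtration and is monotone in $\mathsf P$.

For a linear code $(C,g)$ with $K=\ker g$, define
$$\sigma(\mathsf A)=w_C(\mathsf A)-w_K(\mathsf A)=\int_0^\infty\dim g(C\cap\mathsf A_\nu)\,d\nu.$$

**Lemma 3.** If $\mathsf A=\mathrm{HN}(C,\mathsf P)$ and $\mathsf B=\mathrm{HN}(K,\mathsf Q)$, then
$$\sigma(\mathsf A)\ge\sigma(\mathsf B)-\tfrac14d(\mathsf P,\mathsf Q)^2.$$

*Proof.* Integrating $\Phi_\nu$ over $\nu$ shows that $\mathrm{HN}(D,\mathsf P)$ maximizes
$$\mathsf Z\mapsto w_D(\mathsf Z)+\langle\mathsf P,\mathsf Z\rangle-\tfrac12\langle\mathsf Z,\mathsf Z\rangle.$$
This function is $1$-strongly concave along segments. Its maximum therefore exceeds its value at any other filtration by at least half the squared distance. Apply this to $(C,\mathsf P)$ and to $(K,\mathsf Q)$, and add:
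$$\sigma(\mathsf A)-\sigma(\mathsf B)\ge d(\mathsf A,\mathsf B)^2-\Delta,$$
where
$$\Delta=\langle\mathsf P,\mathsf A\rangle-\langle\mathsf P,\mathsf B\rangle-\langle\mathsf Q,\mathsf A\rangle+\langle\mathsf Q,\mathsf B\rangle.$$

We claim that $\Delta\le d(\mathsf P,\mathsf Q)\,d(\mathsf A,\mathsf B)$. Cut segments from $\mathsf P$ to $\mathsf Q$ and from $\mathsf A$ to $\mathsf B$ wherever two weights cross. On each closed piece, all filtrations use subspaces from a single chain. For one piece from each segment, the four endpoints thus have a common basis.

In that basis, the mixed difference of the four endpoints is an inner product of two difference vectors. It is at most the product of the lengths of the two pieces. Summing over all pairs of pieces proves the claim. The lemma follows from $x^2-xy\ge-y^2/4$. ∎

*Proof of the upper bound in (4).* Take a minimizing voltage $\psi$ with values in $[0,1]$. On hop $l$, let $\mathsf P_l^\pm$ give weight $2\psi(e^\pm)$ to every symbol of link $e$. For a code $(C,g)$ on this hop, put
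$$\mathsf M_l^-=\mathrm{HN}(K,\mathsf P_l^-),\qquad \mathsf M_l^+=\mathrm{HN}(C,\mathsf P_l^+).$$

*Across a hop.* Let $\mathsf P$ have weights $2\min\{\psi(e^-),\psi(e^+)\}$. By monotonicity, $\mathsf M_l^+$ contains $\mathrm{HN}(C,\mathsf P)$. Lemma 3 with $\mathsf Q=\mathsf P_l^-$ gives
$$\sigma(\mathsf M_l^+)\ge\sigma(\mathsf M_l^-)-Nt\sum_{e\in\mathcal E_l}c_e\delta_e^2.\tag{7}$$

*Across a site.* Select $N$ children with the same code $(C,g)$, and let child $i$ lose active operator $i$. When they send $x^1,\dots,x^N$, the site sends $\sum_iA_ix^i$. Let $(C',g')$ be the resulting code and $K'=\ker g'$.

Each $A_i$ acts server by server. It is therefore split and maps each member of $\mathsf P_l^+$ into the corresponding member of $\mathsf P_{l+1}^-$. Moreover, $g'A_i=g$ on $C$, so $(A_1-A_j)C\subseteq K'$. By Lemma 2,
$$(A_1-A_j)(\mathsf M_l^+)_\nu\subseteq(\mathsf M_{l+1}^-)_\nu.$$

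Since $A_j$ vanishes on $X_j$, the maps $A_1$ and $A_1-A_j$ agree there. The subspace $(\mathsf M_l^+)_\nu$ is split, so $A_1$ itself maps it into $(\mathsf M_{l+1}^-)_\nu$. Using $g'A_1=g$ again, we obtain
$$\sigma(\mathsf M_{l+1}^-)\ge\sigma(\mathsf M_l^+).\tag{8}$$

*The two ends.* All weights of $\mathsf P_1^-$ equal $2$. Hence $(\mathsf M_1^-)_\nu=X$ for $\nu\le2$, and $\sigma(\mathsf M_1^-)\ge2p$. All weights of $\mathsf P_{L+1}^+$ are zero. Hence $(\mathsf M_{L+1}^+)_\nu=0$ for $\nu>1$, and $\sigma(\mathsf M_{L+1}^+)\le p$.

Applying (7) and (8) up the tree gives $p\ge2p-Nt\Gamma$, that is, $p/t\le N\Gamma$. ∎

In the setting of Remark 4, make identical choices at all vertices of equal height. Their codes then coincide, so $N$ children outside the receiver's branch suffice.

#### 3) Arbitrary schemes

Call the law of $X=(X_1,\dots,X_N)$ *$\nu$-stable*, for $\nu\ge0$, if
$$I(U;X)\ge\nu\sum_jI(U;X_j)$$
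for every finite random variable $U$ jointly distributed with $X$.

Stability is preserved by independent products. Indeed, if $X$ and $X'$ are independent and $\nu$-stable, then
$$\begin{aligned}I(U;X,X')&=I(U;X)+I(U,X;X')\\&\ge\nu\sum_j\big[I(U;X_j)+I(U,X_j;X'_j)\big]=\nu\sum_jI(U;X_j,X_j').\end{aligned}$$

For a code $(C,g)$, let $S_C(\nu)$ be the subgroup of $G$ generated by the differences $g(x)-g(x')$, where $x,x'$ lie in the support of a common $\nu$-stable law on $C$. These subgroups decrease with $\nu$, and $S_C(0)=G$. Taking $U=X$ shows that $S_C(\nu)=0$ for $\nu>1$. Define the *score*
$$\pi(C)=\int_0^1\log|S_C(\nu)|\,d\nu\ \le\ p.$$

The active operators send at most $b_l=Ntc_l$ symbols on a connection of hop $l$.

**Lemma 4.** Every client's code has score at least $p^2/b_1$. Moreover, for every $\eta>0$ there is a number $F_0$, independent of $F$, with the following property. If a site of height $l-1$ has $F_0$ usable children with the same code $C$, then some choice of their outages gives it a code $C'$ with
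$$\pi(C')\ge\pi(C)+p^2/b_l-\eta.$$

Applying the lemma up the tree gives $\sum_lp^2/b_l\le p+L\eta$. Letting $\eta\to0$ yields $p/t\le N\bar\Gamma$, which is (5).

*Proof.* We first treat a site. Write $b=b_l$, fix an integer $m\ge1$ and $\varepsilon>0$, and put $\nu_k=k/m$ and $S_k=S_C(\nu_k)$ for $0\le k\le m$. Let $q$ be the characteristic of $\mathbb F$.

**Step 1: choosing the children's words.** For each $k$ there is a random tuple $B_k$ of independent words, each with a $\nu_k$-stable law, whose label sum $\Sigma(B_k)$ satisfies
$$H\big(\Sigma(B_k)\bmod S\big)\ge\log[S_k:S_k\cap S]-\varepsilon\tag{9}$$
for every subgroup $S\le G$. Here the label of a word $x$ is $g(x)$.

To see this, choose finitely many stable laws whose label differences generate $S_k$, and draw repeatedly from each. Up to a translation, the label sum is a lazy irreducible random walk on $S_k$. It converges to the uniform law.

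Take $r$ copies $B_{k,1},\dots,B_{k,r}$ of each $B_k$, all independent. For every pair $(k,i)$, set aside:

- *main* children, which lose no active operator and send $B_{k,i}$;
- for each $j\in[N]$, a *reserve* of children that lose operator $j$, large enough to send $q-1$ repetitions of $B_{k,i}$.

This fixes the pattern and the site's code $(C',g')$.

Choose indices $f_{k,i}\in[N]$ and $i_k\in[r]$. For $i\ne i_k$, reserve $f_{k,i}$ sends $q-1$ repetitions of $B_{k,i}$. All other reserve children send one fixed word. Write
$$\xi_k=B_{k,i_k},\qquad J_k=(B_{k,i})_{i\ne i_k},\qquad Y_k=(\xi_k,J_k),\qquad \xi=(\xi_0,\dots,\xi_m).$$

Let $W=(W_1,\dots,W_N)$ be the site's output. Each $W_j$ depends only on the $j$th coordinates of the words. Every word in $J_k$ is sent $q$ times, so
$$g'(W)=\text{constant}+\sum_k\Sigma(\xi_k).\tag{10}$$

**Step 2: hiding $\xi$ from each operator's output.** For large $r$, the indices can be chosen so that
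$$\sum_{k,j}I(\xi_k;W_j\mid Y_{\ne k})\le\varepsilon.\tag{11}$$

Choose them independently and uniformly. Fix $k$, $j$ and the indices for all other values of $k$. For $f\in[N]^r$, let $W_j^f$ be operator $j$'s output when every $B_{k,i}$, without exception, is repeated in reserve $f_i$. Put $\gamma_i(f)=I(B_{k,i};W_j^f\mid Y_{\ne k})$. By independence,
$$\sum_i\gamma_i(f)\le H(W_j^f)\le b/N.$$

Operator $j$ does not hear reserve $j$. Its actual output is therefore $W_j^f$, where $f_i=f_{k,i}$ for $i\ne i_k$ and $f_{i_k}=j$. The expectation of the $(k,j)$ term in (11) is thus
$$\frac1r\sum_i\mathbb E[\gamma_i(f)\mid f_i=j]\le\frac Nr\,\mathbb E\sum_i\gamma_i(f)\le\frac br,$$
with $f$ uniform. So some choice satisfies (11) once $r\ge(m+1)Nb/\varepsilon$. Fix that choice.

**Step 3: an information inequality.** Put
$$h_k=\sum_jI(W_j;J_k\mid\xi,J_{<k}),\qquad\text{so that}\qquad \sum_kh_k\le b.$$
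Fix $k_0\in\{0,\dots,m\}$ and let $Z=Y_{<k_0}$. For a finite $U$ generated by a channel from $(W,Z)$, write $y(U)=\sum_jI(U;W_j\mid Z)$. We claim that, for every $\lambda\ge0$,
$$I(U;W\mid Z)\ge I(U;g'(W)\mid Z)+\lambda y(U)-\sum_{k\ge k_0}(\lambda-\nu_k)_+h_k-\lambda\varepsilon.\tag{12}$$

Let $J_{k,j}$ denote the $j$th coordinates of the words in $J_k$, and define
$$a_k=\sum_jI(U;J_{k,j}\mid\xi,J_{<k}),\qquad y_k=\sum_jI(U;W_j\mid\xi,J_{<k}).$$
The tuple $J_k$ is $\nu_k$-stable and independent of $(\xi,J_{<k})$. Also, $W$ is a function of $Y=(Y_0,\dots,Y_m)$. The chain rule and (10) give
$$\begin{aligned}I(U;W\mid Z)&=I(U;\xi\mid Z)+\sum_{k\ge k_0}I(U;J_k\mid\xi,J_{<k})\\&\ge I(U;g'(W)\mid Z)+\sum_{k\ge k_0}\nu_ka_k.\end{aligned}\tag{13}$$

Next, $y_k-y_{k+1}\le\min(a_k,h_k)$. To see this, suppress the conditioning on $(\xi,J_{<k})$ and note that
$$\begin{aligned}I(U;W_j)&\le I(W_j;J_k)+I(U;W_j\mid J_k),\\ I(U;W_j)&\le I(U;J_{k,j})+I(U;W_j\mid J_{k,j})\le I(U;J_{k,j})+I(U;W_j\mid J_k).\end{aligned}$$
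The last step uses $I(W_j;J_k\mid J_{k,j})=0$. It follows that
$$\lambda(y_k-y_{k+1})\le\nu_ka_k+(\lambda-\nu_k)_+h_k.\tag{14}$$

Finally, $y_{m+1}=0$. By the chain rule, the independence of the $Y_k$, and (11),
$$y(U)\le y_{k_0}+\sum_jI(\xi;W_j\mid Z)\le y_{k_0}+\varepsilon.$$
Summing (14) over $k\ge k_0$ and using (13) proves (12).

**Step 4: producing stable laws on $C'$.** For $\mu\ge0$, let
$$\Theta(\mu)=\max_U\big[\mu\,y(U)-I(U;W\mid Z)\big].$$
Carathéodory's theorem bounds the alphabet size needed for $U$, so a maximizer $U_\mu$ exists by compactness. The function $\Theta$ is convex and Lipschitz, $\Theta(0)=0$, and $\Theta'(\mu)=y(U_\mu)$ almost everywhere.

Every conditional law of $W$ given $(U_\mu,Z)$ is $\mu$-stable. Otherwise, appending a violating variable to $U_\mu$ on that event would increase the objective. Hence $(U_\mu,Z)$ determines $g'(W)$ modulo $S_{C'}(\mu)$. By (9) and (10),
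$$n(\mu):=\log[S_{k_0}:S_{k_0}\cap S_{C'}(\mu)]\le I(U_\mu;g'(W)\mid Z)+\varepsilon.$$

Set $\theta=p/b$ and apply (12) with $\lambda=(\mu-\theta)_+$. We have $I(U_\mu;W\mid Z)=\mu\Theta'(\mu)-\Theta(\mu)$ and $\mu-\lambda\le\theta$. So, for almost every $\mu$,
$$n(\mu)\le\theta\Theta'(\mu)-\Theta(\mu)+\sum_{k\ge k_0}(\mu-\theta-\nu_k)_+h_k+(1+\mu)\varepsilon.$$

Multiply by $e^{-\mu/\theta}$ and integrate over $[0,\infty)$. The terms involving $\Theta$ form the derivative of $\theta e^{-\mu/\theta}\Theta(\mu)$, which vanishes at both ends. Therefore
$$\int_0^\infty e^{-\mu/\theta}n(\mu)\,d\mu\le\theta^2\sum_{k\ge k_0}h_ke^{-1-\nu_k/\theta}+O(\varepsilon).\tag{15}$$
Here and below, the implied constant depends only on $\theta$.

**Step 5: comparing the scores.** Subgroups of $G$ are subspaces over $\mathbb F_q$. Choose an $\mathbb F_q$-basis of $G$ adapted to both chains $(S_k)$ and $(S_{C'}(\mu))$. For a basis vector $v$, put
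$$\nu(v)=\max\{\nu_k:v\in S_k\},\qquad \mu(v)=\sup\{\mu:v\in S_{C'}(\mu)\}.$$
With $\omega=\log q$, we have
$$\omega\sum_v1=p,\qquad \omega\sum_v\mu(v)=\pi(C'),\qquad \omega\sum_v\nu(v)\ge\pi(C)-\frac pm.$$

For almost every $\mu$, the value $n(\mu)$ is $\omega$ times the number of basis vectors with $\nu(v)\ge\nu_{k_0}$ and $\mu(v)<\mu$. Thus (15) becomes
$$\omega\sum_{v:\,\nu(v)\ge\nu_{k_0}}e^{1-\mu(v)/\theta}\le\theta\sum_{k\ge k_0}h_ke^{-\nu_k/\theta}+O(\varepsilon).$$

The numbers $h_k$ do not depend on $k_0$. Sum these inequalities, with weight $1$ for $k_0=0$ and weight $e^{\nu_{k_0}/\theta}-e^{\nu_{k_0-1}/\theta}$ for $k_0\ge1$. The weights telescope, giving
$$\omega\sum_ve^{\,1-(\mu(v)-\nu(v))/\theta}\le\theta\sum_kh_k+O(\varepsilon)\le p+O(\varepsilon).$$
Since $e^{1-x}\ge2-x$, we obtain
$$\pi(C')\ge\omega\sum_v\nu(v)+p\theta-O(\varepsilon)\ge\pi(C)+\frac{p^2}{b}-\frac pm-O(\varepsilon).$$

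Choose $m$ and $\varepsilon$ so that the error is at most $\eta$. The construction uses finitely many children, and there are finitely many possible codes $C$. A single $F_0$ therefore works for all of them.

**The client case.** Let $W$ encode a uniform gradient. Use only the index $k=0$, with $\nu_0=0$, $S_0=G$, $h_0=b$, $\varepsilon=0$ and constant $Z$. Inequality (12) holds by data processing and $y(U)\le b$. The bound on $n(\mu)$ in Step 4 holds because the gradient is uniform. Steps 4 and 5 then apply with $\nu(v)=0$ for all $v$, and give a score of at least $p\theta=p^2/b$. ∎

### B. Proof of Security

Fix all gradients and keys. Each polynomial chosen by a client is uniform among those of degree less than $k_1+T_h$ with $k_1$ prescribed values. Its values at any $T_h$ of the points $\alpha_j$ are therefore uniform. Different polynomials are chosen independently, so (1) holds.

For (2), condition on the gradients, keys and noise of $\mathcal U$, and on $g_D$. The remaining keys sit on the edges of the complete graph on the other clients. This graph is connected, so the masks they generate are uniform subject to summing to zero.

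Hence $(y_i)_{i\notin\mathcal U}$ is uniform subject to a sum determined by the conditioning, whatever the individual gradients are. All other messages are generated from these masked gradients, the data of $\mathcal U$ and independent noise. This proves (2). ∎

### C. Proof of Lemma 1

Suppose $H\le T_h+(L+1)s$. Partition the operators into a set $\mathcal T$ of size at most $T_h$ and sets $\mathcal D_1,\dots,\mathcal D_{L+1}$ of size at most $s$. Let $\mathcal D_l$ fail on every connection of hop $l$.

A receiver's download is then a function of the uploads to $\mathcal T$. Fix the keys. By (1), another client can change its gradient and noise while leaving its upload to $\mathcal T$ unchanged. This changes $g_D$ but not the receiver's view, contradicting correctness. ∎
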